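# A short proof of global convergence for a multiobjective active-set method

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fazzio, Prudente, and Schuverdt introduced an active-set method, MAMBO, for multiobjective optimization over a box. Their main theorem states that, for continuously differentiable objectives with a bounded initial level set, every infinite sequence of iterates has a Pareto critical limit point. We give a short, self-contained proof under the same hypotheses. It rests on one estimate: near a noncritical point, each iteration either enlarges the active set or reduces all objectives by a fixed amount. The proof uses neither the convergence theory of the projected gradient method nor the continuity of subproblem solutions. It also covers extrapolated steps that violate the Armijo inequality, a case not treated in the original argument.

**Key words:** Multiobjective optimization, bound constraints, active-set method, extrapolation, global convergence.

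## 1 Introduction

Descent methods for problems with several objectives look for a point at which no feasible direction improves all objectives to first order. We study one such method for the problem

$$\min_x F(x)\quad\text{s.t.}\quad x\in\mathcal B:=\{x\in\mathbb R^n:\ell\le x\le u\},\tag{1}$$

where $F=(f_1,\dots,f_m):\mathbb R^n\to\mathbb R^m$ is continuously differentiable, $\ell<u$, and infinite bounds are allowed.

Fazzio, Prudente, and Schuverdt [4] extended the scalar active-set method of Birgin and Martínez [2] to (1). Their main result [4, Theorem 4.5] says that, if the initial level set is bounded and the method does not stop, then some limit point of the iterates is Pareto critical. The only earlier proof known to us is theirs, and it has two parts. Infinitely many face-abandoning iterations are handled by the convergence theorem of Graña Drummond and Iusem [6]. Otherwise the iterates settle on one face, and four cases are examined using nested subsequences, limits of normalized directions, and continuity results for the subproblems. Stationarity is then transferred from the affine hull of the face to the face, and from the face to the box.

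We replace both parts by one direct estimate. Near a noncritical point, there is an interval of step sizes on which all objectives decrease at a definite rate. Unless the line search reaches the boundary of the face, it must cover a fixed fraction of this interval, and this forces a fixed decrease. The main theorem and its companions [4, Theorems 4.3 and 4.4] follow together. Only elementary calculus and compactness are used.

Several ingredients are known. Excluding a limit point by a locally uniform decrease is the principle of Polak's algorithm models [8]. Bounding step sizes through the continuity of the gradient is classical; see Wolfe [9] and Ortega and Rheinboldt [7]. The count of iterations that reach the boundary comes from the complexity analysis of scalar active-set methods [3, 1]. The closest argument is that of Birgin, Grapiglia, and Marcondes [1, Theorem 2.5]. It assumes a Lipschitz gradient and directions comparable in length to the gradient on the face, so that an accepted unit step already gives enough decrease. Neither assumption is available here. What we add is a choice of interval that serves both types of iteration, and the use of an intermediate extrapolation trial, rather than the first or the last, to measure the decrease.

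Section 2 defines the subproblems, Section 3 states the algorithm, and Section 4 proves convergence. Section 5 contains closing comments.

**Notation.** Inequalities between vectors are componentwise, $\|\cdot\|$ denotes the Euclidean norm, and $P_{\mathcal B}$ is the projection onto $\mathcal B$, which clips each coordinate to its bounds.

## 2 Preliminaries

For $x,d\in\mathbb R^n$, put

$$\mathcal D(x,d):=\max_{1\le j\le m}\nabla f_j(x)^\top d,\qquad q(x,d):=\mathcal D(x,d)+\tfrac12\|d\|^2 .$$

Both functions are continuous, and $\mathcal D(x,td)=t\,\mathcal D(x,d)$ for $t\ge0$. A point $x\in\mathcal B$ is *Pareto critical* if $\mathcal D(x,d)\ge0$ for every $d\in\mathcal B-x$.

For $x\in\mathcal B$, the active coordinates and the directions that keep them fixed are

$$A(x):=\{i: x_i=\ell_i\text{ or }x_i=u_i\},\qquad \mathcal S(x):=\{d: d_i=0\text{ for all }i\in A(x)\}.$$

Let $\theta_{\mathcal B}(x)$, $\theta_{\mathcal S}(x)$, and $\theta_{\overline{\mathcal F}}(x)$ be the minimum values of the strongly convex function $q(x,\cdot)$ over the closed convex sets

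$$\mathcal B-x,\qquad \mathcal S(x),\qquad (\mathcal B-x)\cap\mathcal S(x),$$

respectively. The third set consists of the displacements from $x$ within its closed face. Denote the unique minimizers over the first two sets by $v_{\mathcal B}(x)$ and $v_{\mathcal S}(x)$. All three sets contain $0$, and the second contains the third, so

$$\theta_{\mathcal B}(x)\le0,\qquad \theta_{\mathcal S}(x)\le\theta_{\overline{\mathcal F}}(x)\le0.\tag{2}$$

We need two standard facts (compare [5, 6]) and include their proofs.

**Lemma 2.1.**

*(a) If $x^*\in\mathcal B$ is not Pareto critical, then there is $\varepsilon>0$ such that $\theta_{\mathcal B}(x)\le-\varepsilon$ for all $x\in\mathcal B$ in a neighborhood of $x^*$.*

*(b) For every $x\in\mathcal B$, we have $\mathcal D(x,v_{\mathcal S}(x))=-\|v_{\mathcal S}(x)\|^2=2\theta_{\mathcal S}(x)$.*

*Proof.* (a) Take $z\in\mathcal B$ with $\mathcal D(x^*,z-x^*)<0$. Moving $z$ toward $x^*$, we may assume that $q(x^*,z-x^*)<0$. Now $\theta_{\mathcal B}(x)\le q(x,z-x)$, and the right-hand side is continuous in $x$.

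(b) With $v=v_{\mathcal S}(x)$, the function $t\mapsto t\,\mathcal D(x,v)+\frac12t^2\|v\|^2$ is minimized over $t\ge0$ at $t=1$, so its derivative vanishes there. □

## 3 The active-set algorithm

At iteration $k$, with iterate $x^k$ and direction $d^k$, we call $\alpha>0$ an *Armijo step* if

$$f_j(x^k+\alpha d^k)\le f_j(x^k)+c_1\alpha\,\mathcal D(x^k,d^k),\qquad j=1,\dots,m.\tag{3}$$

The following is [4, Algorithm 1] in the present notation.

---

**Algorithm 1 (MAMBO).** Choose $x^0\in\mathcal B$, $\nu,\Gamma\in(0,1)$, $c_1\in(0,\frac12)$, $c_2\in(c_1,1)$, $N>1$, and $0<\underline\omega<\bar\omega<1$. Start with $k=0$.

**Step 1.** If $\theta_{\mathcal B}(x^k)=0$, stop.

**Step 2.** If $|\theta_{\overline{\mathcal F}}(x^k)|\le\nu|\theta_{\mathcal B}(x^k)|$, go to Step 3. Otherwise go to Step 4.

**Step 3** (*face-abandoning iteration*). Put $d^k:=v_{\mathcal B}(x^k)$ and $\alpha\leftarrow1$, and go to Step 5.

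**Step 4** (*face-exploring iteration*). Choose a nonzero $d^k\in\mathcal S(x^k)$ with

$$\mathcal D(x^k,d^k)\le-\Gamma\|v_{\mathcal S}(x^k)\|\,\|d^k\|.\tag{4}$$

Put $\alpha_{\max}:=\sup\{t\ge0:x^k+td^k\in\mathcal B\}\in(0,\infty]$ and $\alpha\leftarrow\min\{1,\alpha_{\max}\}$. Go to Step 4.1 if $\alpha_{\max}>1$, and to Step 4.2 otherwise.

- **Step 4.1.** If $1$ is not an Armijo step, go to Step 5. If it is, go to Step 6 when
$$\mathcal D(x^k+d^k,d^k)\ge c_2\,\mathcal D(x^k,d^k),\tag{5}$$
and to Step 4.3 when (5) fails.

- **Step 4.2.** If $F(x^k+\alpha d^k)<F(x^k)$, go to Step 4.3. Otherwise go to Step 5.

- **Step 4.3** (*extrapolation*). Let $\alpha':=\alpha_{\max}$ if $\alpha<\alpha_{\max}<N\alpha$, and $\alpha':=N\alpha$ otherwise. If
$$F(P_{\mathcal B}(x^k+\alpha'd^k))<F(P_{\mathcal B}(x^k+\alpha d^k)),\tag{6}$$
put $\alpha\leftarrow\alpha'$ and repeat this step. Otherwise go to Step 6.

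**Step 5** (*backtracking*). While $\alpha$ is not an Armijo step, replace it by a number in $[\underline\omega\alpha,\bar\omega\alpha]$.

**Step 6.** Put $\alpha_k:=\alpha$ and $x^{k+1}:=P_{\mathcal B}(x^k+\alpha_kd^k)$. Increase $k$ by one and return to Step 1.

---

The bound $\bar\omega<1$ is implicit in [4], where backtracking is described as reducing the step. It keeps the trials of Step 5 feasible, so the projection in Step 6 matters only after extrapolation. We record four consequences of the rules.

1. *A common angle condition.* In a face-abandoning iteration, the definition of $\theta_{\mathcal B}$ and the arithmetic–geometric mean inequality give
$$-\mathcal D(x^k,d^k)=|\theta_{\mathcal B}(x^k)|+\tfrac12\|d^k\|^2\ge\sqrt{2|\theta_{\mathcal B}(x^k)|}\,\|d^k\|.\tag{7}$$
In a face-exploring iteration, Lemma 2.1(b), (2), and Step 2 give $\|v_{\mathcal S}(x^k)\|^2\ge2|\theta_{\overline{\mathcal F}}(x^k)|>2\nu|\theta_{\mathcal B}(x^k)|$. By (4) and (7), every iteration therefore satisfies
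$$-\mathcal D(x^k,d^k)\ge\Gamma\sqrt{2\nu|\theta_{\mathcal B}(x^k)|}\;\|d^k\|>0.\tag{8}$$

2. *Monotonicity.* By (8), an Armijo step strictly reduces all objectives. Extrapolation starts from a point where they are already reduced and can only reduce them further. Hence $F(x^{k+1})<F(x^k)$.

3. *Entering Step 5.* When Step 5 is reached from Step 4.1 or 4.2, its first trial is not an Armijo step. Thus only a face-abandoning iteration can pass through Step 5 without a rejection.

4. *Growth of the active set.* In a face-exploring iteration, $A(x^{k+1})\supseteq A(x^k)$. We call an iteration a *boundary iteration* if it leaves Step 4.3 with $\alpha_k\ge\alpha_{\max}$, and we call all other iterations, of either type, *regular*. In a boundary iteration the inclusion is strict, because a free coordinate reaches a bound at $\alpha_{\max}$ and the projection keeps it there.

## 4 Convergence analysis

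The hypothesis is the one used in [4].

**Assumption 4.1.** *The set $\mathcal L:=\{x\in\mathcal B:F(x)\le F(x^0)\}$ is bounded.*

For completeness, we first check, along the lines of [4], that every iteration can be carried out.

**Theorem 4.2.** *Under Assumption 4.1, Algorithm 1 is well defined. If it stops, it does so at a Pareto critical point.*

*Proof.* In Step 4 we have $v_{\mathcal S}(x^k)\ne0$ by item 1, and this vector satisfies (4) by Lemma 2.1(b). By (8), all sufficiently small steps are Armijo steps, so backtracking ends. In an endless extrapolation, $\alpha\to\infty$ while the points $P_{\mathcal B}(x^k+\alpha d^k)$ stay in $\mathcal L$. Each of their coordinates is either unbounded or eventually constant. The points would thus be eventually constant, contradicting (6). The last assertion follows from Lemma 2.1(a). □

The next theorem contains the main estimate. It does not need Assumption 4.1.

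**Theorem 4.3.** *Let $\{x^k\}$ be an infinite sequence generated by Algorithm 1, and let $\mathbb K$ be the set of indices of the regular iterations. Then every limit point of $\{x^k\}_{k\in\mathbb K}$ is Pareto critical.*

*Proof.* Suppose that such a limit point $x^*$ is not Pareto critical. Take $\varepsilon$ from Lemma 2.1(a) and put $\eta:=\Gamma\sqrt{2\nu\varepsilon}$. Choose $r\in(0,\varepsilon/\eta)$ so small that, for the closed ball $U$ of radius $2r$ about $x^*$, we have $\theta_{\mathcal B}\le-\varepsilon$ on $U\cap\mathcal B$ and

$$\|\nabla f_j(y)-\nabla f_j(z)\|<(1-c_2)\eta\qquad\text{for all }y,z\in U\text{ and all }j.$$

Fix any $k\in\mathbb K$ with $\|x^k-x^*\|\le r$. Write $x=x^k$ and $d=d^k$, and define

$$\tau:=\frac{\eta r}{|\mathcal D(x,d)|}.$$

By (8), $\eta\|d\|\le|\mathcal D(x,d)|$. Hence $\tau\|d\|\le r$, the segment from $x$ to $x+\tau d$ lies in $U$, and

$$\mathcal D(x+sd,d)<\mathcal D(x,d)+(1-c_2)\eta\|d\|\le c_2\,\mathcal D(x,d),\qquad 0\le s\le\tau.\tag{9}$$

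So each function $s\mapsto f_j(x+sd)$ has derivative less than $c_1\mathcal D(x,d)<0$ on $[0,\tau]$. These functions are therefore strictly decreasing on $[0,\tau]$, and every $s\in(0,\tau]$ is an Armijo step.

Let $\kappa:=\min\{\underline\omega,1/N\}$. We claim that there is an Armijo step $t$ such that

$$t>\kappa\tau\qquad\text{and}\qquad F(x^{k+1})\le F(x+td).\tag{10}$$

By item 3, the line search ends in one of three ways.

- *The unit step is accepted at once.* Either (5) holds, and then $\tau<1$ by (9), or the iteration is face-abandoning, and then $\tau\le\eta r/\varepsilon<1$ by (7). Take $t=1$.

- *Backtracking rejects at least one trial.* The last rejected trial exceeds $\tau$, so $\alpha_k>\underline\omega\tau$. Take $t=\alpha_k$.

- *Extrapolation is performed.* Since $k\in\mathbb K$, we have $\alpha_k<\alpha_{\max}$. Thus Step 4.3 was entered from Step 4.1, and $1$ is an Armijo step. Moreover, no trial was altered by the projection, and $\alpha$ took the values $1,N,\dots,N^p=\alpha_k$, for some $p\ge0$, with $F$ decreasing along them. Test (6) then failed for some $\alpha'\in(\alpha_k,N\alpha_k]$. All objectives strictly decrease on $[0,\tau]$, so $N\alpha_k\ge\alpha'>\tau$. Take for $t$ the first of $1,N,\dots,N^p$ that exceeds $\tau/N$. Either $t=1$ or $t\le\tau$, so $t$ is an Armijo step.

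This proves the claim. By (3) and (10),

$$f_j(x^k)-f_j(x^{k+1})\ge c_1t\,|\mathcal D(x,d)|>c_1\kappa\eta r,\qquad j=1,\dots,m.$$

The positive constant on the right does not depend on $k$, and the inequality holds for infinitely many $k$. By monotonicity, $f_1(x^k)\to-\infty$. This is impossible, because a subsequence of $\{f_1(x^k)\}$ converges to $f_1(x^*)$. □

The main theorem now follows by counting active coordinates. Parts (a), (b), and (c) below give Theorems 4.3, 4.4, and 4.5 of [4], respectively.

**Theorem 4.4.** *Let $F$ be continuously differentiable, and let $\{x^k\}$ be an infinite sequence generated by Algorithm 1.*

*(a) Every limit point of $\{x^k\}$ along face-abandoning iterations is Pareto critical.*

*(b) If only finitely many iterations are face-abandoning, then every limit point of $\{x^k\}$ is Pareto critical.*

*(c) If Assumption 4.1 holds, then $\{x^k\}$ has a Pareto critical limit point.*

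*Proof.* We apply Theorem 4.3 and item 4.

(a) Face-abandoning iterations are regular.

(b) The integer $|A(x^k)|\le n$ is eventually nondecreasing, and it increases at each boundary iteration. So all but finitely many iterations are regular.

(c) Since $0\le|A(x^k)|\le n$, there cannot be $n+1$ consecutive boundary iterations. Hence $\mathbb K$ is infinite. The sequence $\{x^k\}_{k\in\mathbb K}$ lies in the bounded set $\mathcal L$, so it has a limit point. □

**Remark 1.** In the extrapolation case one cannot simply take $t=\alpha_k$. Let $m=n=1$, $\mathcal B=\mathbb R$, $F(x)=x^2/2$, $c_1=2/5$, $c_2=1/2$, $N=2$, $x^k=-1$, and $d^k=5/16$. The unit step satisfies (3) but not (5). The trial points are $-11/16$, $-3/8$, $1/4$, and $3/2$, so $\alpha_k=4$ and $x^{k+1}=1/4$. Inequality (3) at $\alpha_k$ would read $1/32\le0$. Case (A) in the proof of [4, Theorem 4.4] uses (3) at the accepted step and therefore does not cover such iterations. Theorem 4.4(b) shows that the statement made there is nevertheless correct.

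## 5 Final remarks

Global convergence of MAMBO follows from two facts: regular iterations give a fixed decrease near a noncritical point, and at least one of any $n+1$ consecutive iterations is regular. As in [4], nothing is asserted about limit points that are approached only along boundary iterations.

The proof also applies to the spectral direction of [4, Section 6.2]. That direction $d$ minimizes $\beta\,\mathcal D(x,d)+\frac12\|d\|^2$ over $\mathcal B-x$, where $\beta\in[\beta_{\min},\beta_{\max}]$ and $0<\beta_{\min}\le1\le\beta_{\max}$. Comparing it with the feasible vector $\beta_{\min}v_{\mathcal B}(x)$ gives

$$-\beta_{\max}\,\mathcal D(x,d)\ge\beta_{\min}^2|\theta_{\mathcal B}(x)|+\tfrac12\|d\|^2 .$$

This inequality takes the place of (7), and the argument goes through with smaller $\eta$ and $r$.
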